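# The Number of Pairwise Comparisons Needed for Optimal Power in the Cochran–Mantel–Haenszel Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-arm experiment with a binary outcome, fine blocking gives the Cochran–Mantel–Haenszel test its optimal asymptotic power when the subjects can be ordered by risk. We ask how much of this order must be known. The experimenter may put $q$ adaptively chosen pairwise comparisons per subject to an expert who never errs. We assume that the risks are iid with a continuous positive density on a closed subinterval of $(0,1)$, and that the local alternative is, to first order, a common odds ratio. Let the sample size and then $q$ grow. The least loss of one-sided power, over all questioning strategies, designs and tests, is asymptotically the loss caused by adding $e^{2h}4^{-q}/(4e^2)$ to the variance per subject, where $h$ is the entropy of the density. The Cochran–Mantel–Haenszel test attains this bound under an explicit design tuned to the density, while every block design asymptotically loses at least $4/3$ as much. For arbitrary fixed risks, the minimax added variance decays only like $2^{-q}$, and we find its constant to within a factor of $3/2$.

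## 1 Background

An experimenter must divide $N=2n$ *subjects* between two *arms*, treatment and control, and will then observe a zero-or-one *outcome* for each. The division is an *allocation* $\boldsymbol W\in\{-1,+1\}^N$, and its distribution is the *design*. We call the average of subject $i$'s two success probabilities the *risk* $v_i$. A good design makes the difference in total risk between the arms, $\boldsymbol W^\top\boldsymbol v$, small.

Azriel, Kapelner and Krieger (2025) studied the Cochran–Mantel–Haenszel test (CMHT) under block designs. They showed that the design affects local power only through the *balance term* $N^{-1}\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v$, where $\boldsymbol\Sigma$ is the covariance of $\boldsymbol W$. If the order of the risks is known, cutting the sorted list into a growing number of blocks sends this term to zero, which is optimal. The finest such design is pairwise matching (PM). Azriel, Krieger and Kapelner (2026) extended the statistic to general balanced designs, and Bai (2022) proved that matching sorted neighbors is the best stratification for estimation.

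The order of the risks has to come from somewhere. In the absence of a reliable prognostic score, a clinician may still be able to say which of two patients is worse off. Such judgments are the basis of ranked set sampling (McIntyre, 1952) and of the order restricted randomized designs of Ozturk and MacEachern (2004, 2007). A full ranking costs about $\log_2N$ comparisons per subject. We ask what can be achieved with fewer.

Two kinds of lower bound are close to this question. Kallus (2018) and Cytrynbaum (2026) study the best balance that any design can reach, but with covariates that are given in advance. Giesen, Schuberth and Stojaković (2009) and Heckel et al. (2018) count the comparisons needed to recover a ranking approximately. A design, however, need not recover the ranking. One answer per subject to the question "is this subject's rank odd?" already gives $|\boldsymbol W^\top\boldsymbol v|\le1$. Counting bits therefore cannot settle our problem, and a lower bound must use the fact that the questions are comparisons. We know of no earlier bound of this kind.

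We find the trade-off between comparisons and power, including its leading constant, in the model of Section 2. Section 3 states the results, Section 4 gives exact values for small budgets and Section 5 concludes. The proofs are in the Supporting Information.

## 2 Problem Setup

Let $v_i=f(U_i)$, where $U_1,\dots,U_N$ are iid uniform on $[0,1]$. The quantile function $f:[0,1]\to(0,1)$ is continuously differentiable with $f'>0$. Define

$$h:=\int_0^1\log f'(u)\,du\qquad\text{and}\qquad s:=\mathbb E[v_1(1-v_1)].$$

Thus $h$ is the differential entropy of a risk. Given the risks and everything done at the design stage, the outcomes are independent with

$$Y_i\sim\text{Bernoulli}(v_i+W_i\tau_i),\qquad \tau_i=\theta\,v_i(1-v_i)/\sqrt N .$$

We test $\theta=0$ against a fixed $\theta>0$ at level $\alpha\in(0,1)$. Under the alternative every subject has log odds ratio $2\theta/\sqrt N+O(N^{-3/2})$.

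A *procedure* asks questions of the form "is $v_i<v_j$?". The next question, and the decision to stop, may depend on earlier answers and on an independent random seed. The seed and the answers form the *record* $\mathcal R$. The procedure then uses fresh randomness to draw $\boldsymbol W$ from any distribution determined by $\mathcal R$. It has *budget* $q$ if the expected number of questions is at most $qN$ when the ranking is uniformly random, as it is in our model.

Put $\boldsymbol\Sigma:=\mathbb E[\boldsymbol W\boldsymbol W^\top\mid\mathcal R]$. A procedure uses a *block design* if $\mathcal R$ determines a partition into blocks of even sizes, and a uniformly random half of each block is treated, independently across blocks.

A *test* is any rejection probability $\pi(\mathcal R,\boldsymbol W,\boldsymbol Y)$. Its size and power are averaged over the risks. The one-sided CMHT rejects when

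$$\widetilde{MH}:=\frac{\boldsymbol W^\top\boldsymbol Y}{\sqrt{\boldsymbol Y^\top\boldsymbol\Sigma\boldsymbol Y}}>z:=\Phi^{-1}(1-\alpha).$$

By Azriel et al. (2025, Theorem 3.1 and Remark 3.1), PM on the full ranking gives it the limiting power

$$\beta_\infty:=\Phi(\mu-z),\qquad \mu:=\theta\sqrt s .$$

Consider all sequences of procedures that have budget $q$ for large $N$, together with all tests whose size has limit superior at most $\alpha$. Let $\beta(q)$ be the supremum, over these, of the limit superior of the power. Let $\beta_{\rm block}(q)$ be the same supremum restricted to block designs. Procedures and tests may depend on $f$, $\theta$ and $\alpha$.

Our upper bounds use the following *mirrored design*. Its parameters are a power of two $M$ and positive integers $L_1,\dots,L_M$.

1. Sort $\lceil\sqrt N\rceil$ pilot subjects and take those at the sample quantiles $1/M,\dots,(M-1)/M$ as cut points. Place every other subject in one of the $M$ resulting bins by binary search. Skip this step if $M=1$.
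2. Split bin $b$ at random into *batches*, each made of two halves of $L_b$ subjects. Sort each half.
3. Starting from the highest risk, label one half $+,-,+,\dots$ and the other half $-,+,-,\dots$.
4. Pair the pilot subjects and the leftovers arbitrarily. Each pair is a batch labeled $+,-$.
5. Obtain $\boldsymbol W$ by multiplying the labels of each batch by that batch's own fair random sign.

The arms have equal size, and each subject is treated with probability one half. Giving complementary ranks to two ranked sets is the idea of Ozturk and MacEachern. We add the bins and the choice of set sizes.

Let $S(L)$ be the least number of comparisons that sorts $L$ items in the worst case. Sergeev (2020) proved that $S(L)=\log_2L!+o(L)$, so

$$S(L)/L=\log_2(L/e)+o(1). \tag{1}$$

Only the constants in our upper bounds rely on Equation 1. With merge sort, the same designs need asymptotically at most $\log_2e$ more questions per subject.

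## 3 Main result

Write $\varphi$ for the standard normal density and define

$$\rho(q):=\frac{e^{2h}}{4e^2}\,4^{-q}.$$

**Theorem 3.1.** *In the model of Section 2, as $q\to\infty$,*

$$\beta_\infty-\beta(q)=(1+o(1))\,\frac{\mu\,\varphi(\mu-z)}{2s}\,\rho(q). \tag{2}$$

*The CMHT attains the right hand side under a mirrored design whose parameters depend on $f$ and $q$. Moreover,*

$$\liminf_{q\to\infty}\frac{\beta_\infty-\beta_{\rm block}(q)}{\beta_\infty-\beta(q)}\ge\frac43 .$$

To first order, Equation 2 is the power lost when the variance per subject rises from $s$ to $s+\rho(q)$. The next theorem bounds that added variance directly. Two of its bounds hold for every sample size and budget.

**Theorem 3.2.**

*(i) Suppose the risks are iid uniform on an interval. For all $N$ and $q\ge0$, every procedure with budget $q$ satisfies $N^{-1}\mathbb E[\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v]\ge\rho(q)$. For block designs the lower bound is $\frac43\rho(q)$.*

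*(ii) In the model of Section 2, $N^{-1}\mathbb E[\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v]\ge(1-o(1))\rho(q)$ as $q\to\infty$, uniformly over $N$ and procedures with budget $q$. For a suitable mirrored design with budget $q$, the limit of the left hand side as $N\to\infty$ is $(1+o(1))\rho(q)$.*

*(iii) Let $\boldsymbol v$ instead range over the fixed vectors in $[0,1]^N$ with distinct entries. For all $N$ and $q\ge0$, every procedure with budget $q$ satisfies*

$$\sup_{\boldsymbol v}N^{-1}\mathbb E[\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v]\ge\frac{2^{-q}}{6e}.$$

*For a suitable mirrored design with $M=1$ and budget $q$, the limit superior of the left hand side as $N\to\infty$ is at most $(1+o(1))2^{-q}/(4e)$ as $q\to\infty$.*

The lower bounds are proved in three steps. First, even if all other risks are revealed, the answers confine $v_i$ only to an interval. A telescoping product of volumes shows that these intervals cannot be short on average. Second, comparisons make the risks positively dependent, and it follows that no choice of signs cancels more than half of the variance within the intervals. Third, integration by parts turns the remaining variance into lost power. This step needs no central limit theorem for $\boldsymbol W^\top\boldsymbol v$, which is why arbitrary designs are covered. The mirrored design shows that all three steps are asymptotically tight.

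**Remark 3.1.** In the model of Section 2 with budgets $q_N$, some sequence of procedures and tests of asymptotic level $\alpha$ has power tending to $\beta_\infty$ if and only if $q_N\to\infty$. The growth may be arbitrarily slow. Hence the assumption of a known order can be weakened to any diverging number of comparisons per subject, and no further. For large $q$, each additional comparison per subject divides the loss by about four.

## 4 Numerical Illustration

For uniform risks the limiting balance term has a closed form, so no simulation is needed. Take $M=1$ and $L_1=L$. The alternating sum of $L$ sorted uniform variables is a sum of $\lceil L/2\rceil$ of their $L+1$ spacings, and so has a beta distribution. By Equation 3 below, the mirrored design retains a fraction $3/(L+1)^2$ of the balance term of complete randomization when $L$ is even, and $3/(L(L+2))$ when $L$ is odd.

By Theorem 3.2(i), no procedure retains less than $3e^{-2}4^{-q}$. The table uses the sorting method of Ford and Johnson (1959).

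| $L$ | Comparisons per half | $q$ | Mirrored design | Lower bound |
|---|---|---|---|---|
| 2 | 1 | 0.50 | 0.3333 | 0.2030 |
| 5 | 7 | 1.40 | 0.0857 | 0.0583 |
| 10 | 22 | 2.20 | 0.0248 | 0.0192 |
| 21 | 66 | 3.14 | 0.0062 | 0.0052 |

With about three questions per subject, the design is within 20% of the bound. By comparison, eight quantile blocks cost three questions per subject in the limit and retain $1/64\approx0.0156$.

## 5 Discussion

We treated the order of the risks as information that must be paid for. In our model, the best attainable power approaches the optimum of Azriel et al. (2025) at the rate $4^{-q}$, with an explicit constant. The CMHT suffices to reach this constant, but block designs do not. Entropy enters as it does in high-resolution quantization (Gish and Pierce, 1968): the optimal design asks more questions where the risks are sparse, so that all risks are resolved equally finely.

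That tuning requires knowledge of $f$. The design with $M=1$ does not, and Equation 4 shows that it achieves our upper bounds with $\int_0^1f'^2$ in place of $e^{2h}$. The two quantities agree for uniform risks.

Several questions remain open. We have not closed the gap between $1/(6e)$ and $1/(4e)$ in Theorem 3.2(iii), and we do not know the best constant for block designs. Our assumption on $f$ excludes densities that vanish at their endpoints, so it covers a logistic model with a normal covariate only after truncation. Finally, the lower bounds remain true if the answers are flipped by independent coins, because a procedure could simulate such errors. The upper bounds require correct answers.

# Supporting Information

Divide $[0,1]$ into $M$ *cells* of equal length. Let $F_b^-$ and $F_b^+$ be the minimum and maximum of $f'$ on cell $b$, and put

$$h_M^\pm:=\frac1M\sum_{b=1}^M\log F_b^\pm,\qquad r_M:=\max_b\frac{F_b^+}{F_b^-}.$$

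Since $\log f'$ is uniformly continuous, $h_M^\pm\to h$ and $r_M\to1$ as $M\to\infty$.

## A.1 Mirrored Design Calculation

Fix $M$ and $L_1,\dots,L_M$. The *alternating sum* of a half is its largest risk, minus its second largest, plus its third largest, and so on. It lies in $[0,1]$. For a batch $B$, let $A_B$ and $A_B'$ be the alternating sums of its halves, and let $Q_B:=\sum_{i\in B}W_iY_i$. The signs of different batches are independent, so

$$\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v=\sum_B(A_B-A_B')^2,\qquad \widetilde{MH}=\frac{\sum_BQ_B}{(\sum_BQ_B^2)^{1/2}}.$$

Given the pilot values and the bin memberships, the $U_i$ in a bin are iid uniform between its cut points. The cut points converge in probability to the cell boundaries, and Step 4 involves $O(\sqrt N)$ subjects. Let $A^{(b)}$ be the alternating sum for $L_b$ subjects drawn uniformly from cell $b$. The law of large numbers gives

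$$N^{-1}\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v\longrightarrow\bar\rho:=\frac1M\sum_{b=1}^M\frac{\operatorname{Var}[A^{(b)}]}{L_b} \tag{3}$$

in probability. The left hand side is bounded, so it also converges in mean.

To bound these variances, write $\tilde f(x):=f((b-1+x)/M)$ and $L:=L_b$. Let $n_x$ count how many of $L$ uniform points exceed $x$. Up to an additive constant,

$$A^{(b)}=-\frac12\int_0^1\tilde f'(x)(-1)^{n_x}\,dx .$$

We have $\mathbb E[(-1)^{n_x+n_y}]=(1-2|x-y|)^L$, and $\int_0^1\big|1-2|x-y|\big|^Ldy=1/(L+1)$ for every $x$. Using $2\tilde f'(x)\tilde f'(y)\le\tilde f'(x)^2+\tilde f'(y)^2$, we obtain

$$\operatorname{Var}[A^{(b)}]\le\frac{\int_0^1\tilde f'(x)^2dx}{4(L_b+1)}\le\frac{(F_b^+)^2}{4M^2L_b}. \tag{4}$$

Now fix $\epsilon>0$ and choose

$$t:=(1+\epsilon)e^{h_M^+-1}2^{-q},\qquad L_b:=\lceil F_b^+/(Mt)\rceil .$$

As $N\to\infty$, the expected number of questions per subject tends to $\log_2M+M^{-1}\sum_bS(L_b)/L_b$. By Equation 1, this equals $q-\log_2(1+\epsilon)+o(1)$ as $q\to\infty$. Thus, for each large $q$, the budget is met for all large $N$. Equations 3 and 4 give

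$$\bar\rho\le t^2/4=(1+\epsilon)^2e^{2(h_M^+-h)}\rho(q). \tag{5}$$

Finally, given $\boldsymbol v$ and $\mathcal R$, the $Q_B$ are independent and uniformly bounded. Their means are $\sum_{i\in B}\tau_i$ and their second moments are

$$(A_B-A_B')^2+\sum_{i\in B}v_i(1-v_i)+O(N^{-1/2}).$$

Hence $N^{-1}\sum_BQ_B^2\to s+\bar\rho$ in probability. By Lindeberg's theorem, $N^{-1/2}\sum_BQ_B$ is asymptotically $\mathcal N(\theta s,s+\bar\rho)$. The same holds with $\theta=0$. The CMHT therefore has limiting size $\alpha$ and limiting power

$$\Phi\left(\frac{\mu}{\sqrt{1+\bar\rho/s}}-z\right)=\beta_\infty-\frac{\mu\varphi(\mu-z)}{2s}\bar\rho+O(\bar\rho^2). \tag{6}$$

## A.2 Proof of Main Result

Fix a procedure with budget $q$. Write $i\prec j$ if its answers imply $U_i<U_j$. For a set $D$ of subjects, define

$$O(D):=\{\boldsymbol u\in[0,1]^D: u_i\le u_j\text{ whenever }i,j\in D\text{ and }i\prec j\}.$$

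This is the order polytope of Stanley (1986). Let $V(D)$ be its volume, with $V(\emptyset)=1$. Given $(\mathcal R,\boldsymbol W)$, the vector $\boldsymbol U$ is uniform on $O([N])$.

Define the gaps

$$g_i^-:=U_i-\max_{j\prec i}U_j,\qquad g_i^+:=\min_{j\succ i}U_j-U_i,$$

where an empty maximum is $0$ and an empty minimum is $1$. Let $d_i^-$ and $d_i^+$ be the distances from $U_i$ to the left and right ends of its cell. Here $M$ is only a device of the proof. Put

$$J_i:=\big[U_i-\min(g_i^-,d_i^-),\ U_i+\min(g_i^+,d_i^+)\big].$$

Let $\mathcal H_i$ be generated by $\mathcal R$, $\boldsymbol W$, the cells of all subjects and $(U_j)_{j\ne i}$. The interval $J_i$ is determined by $\mathcal H_i$, and $U_i$ is uniform on it given $\mathcal H_i$. Let $m_i$ be the average of $f$ over $J_i$, and define

$$\psi_i:=v_i-m_i,\qquad \Delta_M:=\frac1N\sum_{i=1}^N\mathbb E[\psi_i^2].$$

Lemma A.2 below shows that

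$$\mathbb E[(\boldsymbol W^\top\boldsymbol\psi)^2]\le\gamma N\Delta_M \tag{7}$$

holds with $\gamma=2$ for all designs, and with $\gamma=1+r_M/2$ for block designs. We first deduce the theorems from four lemmas and then prove the lemmas.

**Proof of Theorem 3.1.** Equations 5 and 6, with $\epsilon$ small and $M$ large, give the upper bound on the loss.

For the lower bound, fix $\epsilon\in(0,1)$. Take $\gamma=2$ for arbitrary designs, or any fixed $\gamma>3/2$ for block designs. Choose $M$ so large that Equation 7 holds, Lemma A.4 applies and $e^{2(h_M^--h)}>1-\epsilon$. By Lemma A.3, for all large $q$ we have $\Delta_M\ge2(1-\epsilon)\rho(q)$, uniformly over $N$ and the procedure. Lemma A.4 then bounds the limit superior of the power by

$$\beta_\infty-(1-\epsilon)^2\,\frac2\gamma\cdot\frac{\mu\varphi(\mu-z)}{2s}\rho(q).$$

Let $\epsilon\downarrow0$ and, for block designs, $\gamma\downarrow3/2$. ∎

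**Proof of Remark 3.1.** The function $\beta$ is nondecreasing, so Theorem 3.1 gives $\beta(q)<\beta_\infty$ for every $q$. This rules out a bounded subsequence of budgets. Conversely, suppose $q_N\to\infty$. Use the designs of Appendix A.1 with a budget that is at most $q_N$ and increases sufficiently slowly. ∎

**Proof of Theorem 3.2.** Expand $\mathbb E[(\boldsymbol W^\top\boldsymbol v-\boldsymbol W^\top\boldsymbol\psi/\gamma)^2]\ge0$ and apply Lemma A.2 to get

$$N^{-1}\mathbb E[\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v]=N^{-1}\mathbb E[(\boldsymbol W^\top\boldsymbol v)^2]\ge\Delta_M/\gamma. \tag{8}$$

Part (i) follows from Lemma A.3 with $M=1$, since $r_1=1$ for uniform risks. Part (ii) follows from Lemma A.3 with $M$ large, together with Equations 3 and 5.

For the lower bound in (iii), take $M=1$ and apply Equation 8 to $f_t(u):=\mathbf 1\{u>t\}$. The intervals $J_i$ do not depend on $t$, and

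$$\int_0^1\operatorname{Var}[f_t(U_i)\mid\mathcal H_i]\,dt=\frac{|J_i|}6=\frac{g_i^-+g_i^+}6 .$$

By Lemma A.1(ii) and Jensen's inequality, $N^{-1}\sum_i\mathbb E[g_i^\pm]\ge2^{-q}/e$. Therefore

$$\frac1N\int_0^1\mathbb E\Big[\Big(\sum_iW_if_t(U_i)\Big)^2\Big]dt\ge\frac12\cdot\frac16\cdot\frac{2\cdot2^{-q}}e=\frac{2^{-q}}{6e}.$$

The risks $(1-\epsilon)f_t(U_i)+\epsilon U_i$ are almost surely distinct and are ordered as the $U_i$ are. A supremum is at least an average, so letting $\epsilon\downarrow0$ proves the bound.

For the upper bound in (iii), take $M=1$ and $L_1=L$. Step 2 forms $H=2\lfloor N/(2L)\rfloor$ halves. Because the split is random, their alternating sums $A_1,\dots,A_H\in[0,1]$ are exchangeable for each fixed $\boldsymbol v$. Hence

$$\mathbb E[(A_1-A_2)^2]=\frac2{H-1}\,\mathbb E\sum_{j=1}^H(A_j-\bar A)^2\le\frac H{2(H-1)}.$$

It follows that $\mathbb E[\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v]\le H^2/(4(H-1))+L$. After division by $N$, this tends to $1/(4L)$. By Equation 1, budget $q$ permits $L=(e-o(1))2^q$. ∎

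Volumes of order polytopes are a standard tool in the study of sorting (Kahn and Kim, 1995). The first lemma relates them exactly to the gaps.

**Lemma A.1.** *Let $D_i:=\{j:U_j<U_i\}$, let $\mathcal F_i$ be generated by $(\mathcal R,U_i,D_i)$, and put $a_i^\pm:=\mathbb E[g_i^\pm\mid\mathcal F_i]$.*

*(i) The gaps $g_i^-$ and $g_i^+$ are independent given $\mathcal F_i$.*

*(ii) For each sign, $N^{-1}\sum_i\mathbb E[\log a_i^\pm]\ge\log(2^{-q}/e)$.*

*(iii) For each sign, $\mathbb E[\min(g_i^\pm,d_i^\pm)\mid\mathcal F_i]\ge a_i^\pm/(1+a_i^\pm/d_i^\pm)$.*

**Proof of Lemma A.1.** *Part (i).* Condition on $\mathcal R$, $U_i=t$ and $D_i=D$, and let $D'$ consist of the subjects outside $D\cup\{i\}$. All constraints between the sets $D$, $\{i\}$ and $D'$ now hold automatically. Thus $\boldsymbol U_D$ and $\boldsymbol U_{D'}$ are independent and uniform on $tO(D)$ and $t\mathbf 1+(1-t)O(D')$. The first determines $g_i^-$ and the second determines $g_i^+$.

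*Part (ii).* Every predecessor of $i$ lies in $D$, and no successor does. The fiber of $tO(D\cup\{i\})$ over $\boldsymbol U_D$ therefore has length $g_i^-$. Integrating over $\boldsymbol U_D$ gives

$$a_i^-=U_i\,\frac{V(D_i\cup\{i\})}{V(D_i)}.$$

When the subjects are listed in increasing order of $U_i$, these ratios telescope. The argument from above is the same, so

$$\prod_{i=1}^Na_i^-=V([N])\prod_{i=1}^NU_i,\qquad \prod_{i=1}^Na_i^+=V([N])\prod_{i=1}^N(1-U_i). \tag{9}$$

Given the seed, the possible answer strings form a binary prefix code, and the observed string has probability $V([N])$. The entropy of a prefix code is at most its expected length. Hence $\mathbb E[-\log_2V([N])]\le qN$. Take expected logarithms in Equation 9 and use $\mathbb E[\log U_i]=\mathbb E[\log(1-U_i)]=-1$.

*Part (iii).* Condition on $\mathcal F_i$ and drop the indices. The gap $g$ is a concave function of a uniform point in a convex body. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $x\mapsto\mathbb P(g\ge x)$ is log-concave.

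We now use the classical comparison with an exponential law (Barlow and Proschan, 1975). The function $\log\mathbb P(g\ge x)+x/a$ is concave and vanishes at zero. Thus $\mathbb P(g\ge x)-e^{-x/a}$ is nonnegative on an initial interval and negative afterwards. Its integral over $[0,\infty)$ is zero, so its integral over $[0,d]$ is nonnegative. Consequently

$$\mathbb E[\min(g,d)]\ge a(1-e^{-d/a})\ge\frac a{1+a/d}.\qquad∎$$

The sign pattern in the next lemma is analogous to that of the precision matrix of a totally positive normal vector (Karlin and Rinott, 1983).

**Lemma A.2.** *For any bounded nondecreasing $f$,*

$$\mathbb E[\boldsymbol W^\top\boldsymbol\psi]=0,\qquad \mathbb E[(\boldsymbol W^\top\boldsymbol v)(\boldsymbol W^\top\boldsymbol\psi)]=N\Delta_M,$$

*and Equation 7 holds with $\gamma=2$. For $f$ as in Section 2 and a block design, it holds with $\gamma=1+r_M/2$.*

**Proof of Lemma A.2.** We have $\mathbb E[\psi_i\mid\mathcal H_i]=0$, while $\boldsymbol W$, $m_i$ and the $v_j$ with $j\ne i$ are determined by $\mathcal H_i$. This proves both identities.

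Let $K_{ij}:=\mathbb E[\psi_i\psi_j\mid\mathcal R]$. For $j\ne i$,

$$\mathbb E[\psi_i\psi_j\mid\mathcal H_i]=-\operatorname{Cov}[f(U_i),m_j\mid\mathcal H_i]. \tag{10}$$

Given $\mathcal H_i$, both endpoints of $J_j$ are nondecreasing in $U_i$, and hence so is $m_j$. Two nondecreasing functions of one variable have nonnegative covariance. Therefore $K_{ij}\le0$.

Since $\sum_{i,j}K_{ij}=\mathbb E[(\sum_i\psi_i)^2\mid\mathcal R]\ge0$, it follows that $\sum_{i\ne j}|K_{ij}|\le\sum_iK_{ii}$. The vectors $\boldsymbol W$ and $\boldsymbol U$ are independent given $\mathcal R$, and $|\Sigma_{ij}|\le1$. Thus

$$\mathbb E[(\boldsymbol W^\top\boldsymbol\psi)^2\mid\mathcal R]=\sum_{i,j}\Sigma_{ij}K_{ij}\le2\sum_iK_{ii}.$$

For the last claim, note that at most one endpoint of $J_j$ moves with $U_i$. It moves at speed at most one, and only if $U_i$ and $U_j$ lie in the same cell $b$. The derivative of the average of $f$ over $J_j$ with respect to either endpoint is at most $F_b^+/2$. Hence $\frac12r_Mf(U_i)-m_j$ is nondecreasing in $U_i$, and Equation 10 gives $|K_{ij}|\le\frac12r_MK_{ii}$. A block design has $\sum_{j\ne i}|\Sigma_{ij}|=1$ for every $i$. Therefore $\sum_{i,j}\Sigma_{ij}K_{ij}\le(1+r_M/2)\sum_iK_{ii}$. ∎

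**Lemma A.3.** *If $f$ is affine, then $\Delta_1\ge2\rho(q)$. For any $f$ as in Section 2 and any fixed $M$,*

$$\Delta_M\ge\big(e^{2(h_M^--h)}-o(1)\big)\,2\rho(q)$$

*as $q\to\infty$, uniformly over $N$ and procedures with budget $q$.*

**Proof of Lemma A.3.** Choose a subject independently and uniformly at random, and drop its index. Let $F$ be the minimum of $f'$ on its cell. Given $\mathcal H$, the variance of $f(U)$ is at least $F^2|J|^2/12$. The product of the distances from $U$ to the ends of $J$ has conditional mean $|J|^2/6$. Hence

$$\Delta_M\ge\frac1{12}\mathbb E[F^2|J|^2]=\frac12\mathbb E\big[F^2\min(g^-,d^-)\min(g^+,d^+)\big]. \tag{11}$$

If $f$ is affine and $M=1$, then $F=e^h$ and $g^\pm\le d^\pm$. By Lemma A.1(i), the right hand side equals $\frac12e^{2h}\mathbb E[a^-a^+]$. By Jensen's inequality and Lemma A.1(ii), this is at least $\frac12e^{2h}(2^{-q}/e)^2=2\rho(q)$.

In general, $F$ and $d^\pm$ are functions of $U$, and $\mathbb E[\log F]=h_M^-$. The three parts of Lemma A.1 and Jensen's inequality give

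$$\Delta_M\ge2\rho(q)\exp\Big\{2(h_M^--h)-\sum_\pm\mathbb E\big[\log(1+a^\pm/d^\pm)\big]\Big\}.$$

It suffices to show that the last sum vanishes along every sequence of procedures with $q\to\infty$ and $\Delta_M\le2\rho(q)$. Along such a sequence, Equation 11 gives $\mathbb E|J|\to0$. Lemma A.1(iii) then gives

$$\tfrac12\mathbb E[\min(a^\pm,d^\pm)]\le\mathbb E[\min(g^\pm,d^\pm)]\le\mathbb E|J|\to0 .$$

Each $d^\pm$ is uniform on $[0,1/M]$, so $a^\pm/d^\pm\to0$ in probability. Also $\log(1+a^\pm/d^\pm)\le\log(1+1/d^\pm)$, which has a fixed integrable distribution. The expectations therefore tend to zero. ∎

The final lemma integrates by parts against the conditional law of the risks, in the spirit of the van Trees inequality (Gill and Levit, 1995). The weights $\kappa_i$ below are Stein kernels (see Chen, Goldstein and Shao, 2010).

**Lemma A.4.** *Consider the model of Section 2, and fix $\gamma>0$ and $\epsilon\in(0,1)$. For every sufficiently large fixed $M$, the following holds. If a sequence of procedures satisfies Equation 7, then any tests of asymptotic level $\alpha$ have power at most*

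$$\beta_\infty-(1-\epsilon)\frac{\mu\varphi(\mu-z)}{2\gamma s}\Delta_M+o(1)\qquad\text{as }N\to\infty .$$

**Proof of Lemma A.4.** All expectations are under the null. Put $\lambda:=e^{\mu z-\mu^2/2}$ and $\chi_0:=\lambda\mu/\gamma$. Let $\chi$ be a continuously differentiable function supported on $[z-\delta,z+\delta]$ with $0\le\chi\le\chi(z)=\chi_0$. Constants $C$ may depend on $f$, $\theta$, $\alpha$, $\gamma$ and $\chi$, but not on $M$, $N$ or the procedure.

*Step 1: the likelihood ratio.* Define

$$Z:=\frac{\boldsymbol W^\top(\boldsymbol Y-\boldsymbol v)}{\sqrt{Ns}},\qquad X:=e^{\mu Z-\mu^2/2}-\lambda .$$

The law of $(\boldsymbol U,\mathcal R,\boldsymbol W)$ is the same under both hypotheses. The likelihood ratio of $(\boldsymbol U,\mathcal R,\boldsymbol W,\boldsymbol Y)$ is therefore

$$\Lambda=\prod_i\big(1+\theta W_i(Y_i-v_i)/\sqrt N\big).$$

Since $N^{-1}\sum_i(Y_i-v_i)^2\to s$, we have $\log\Lambda=\mu Z-\mu^2/2+o_P(1)$. Both $\Lambda$ and $e^{\mu Z}$ have bounded second moments, so $\Lambda-X-\lambda\to0$ in $L^1$. Thus the power satisfies

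$$\mathbb E[\pi\Lambda]\le\lambda\alpha+\mathbb E[\pi X]+o(1). \tag{12}$$

*Step 2: a term that no test can see.* Let

$$\kappa_i:=f'(U_i)\int_{U_i}^{\max J_i}(f(u)-m_i)\,du .$$

The integral is nonnegative and vanishes when $U_i$ is at either end of $J_i$. Also $0\le\kappa_i\le C/M^2$. For any bounded function $\Psi(\mathcal R,\boldsymbol W,\boldsymbol v)$ with bounded continuous derivatives in $\boldsymbol v$, integration by parts over $J_i$ gives

$$\mathbb E[\psi_i\Psi]=\mathbb E[\kappa_i\,\partial\Psi/\partial v_i]. \tag{13}$$

Taking $\Psi=v_i$ shows that $\mathbb E[\kappa_i]=\mathbb E[\psi_i^2]$. Define

$$G:=\frac{\boldsymbol W^\top\boldsymbol\psi}{\sqrt{Ns}},\qquad k:=\frac1{Ns}\sum_i\kappa_i,\qquad R:=\frac1{\sqrt{Ns}}\sum_i\frac{W_i\kappa_i(Y_i-v_i)}{v_i(1-v_i)} .$$

By Lemma A.2 and Equation 7,

$$\mathbb E[G]=0,\qquad \mathbb E[G^2]\le\gamma\mathbb E[k],\qquad \mathbb E[k]=\Delta_M/s,\qquad 0\le k\le C/M^2. \tag{14}$$

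Now apply Equation 13 to

$$\Psi=\frac{W_i}{\sqrt{Ns}}\sum_{\boldsymbol y\in\{0,1\}^N}\pi(\mathcal R,\boldsymbol W,\boldsymbol y)\,\chi\Big(\frac{\boldsymbol W^\top(\boldsymbol y-\boldsymbol v)}{\sqrt{Ns}}\Big)\prod_jv_j^{y_j}(1-v_j)^{1-y_j}$$

and sum over $i$. The test does not depend on $\boldsymbol v$, so only $\chi$ and the product are differentiated. The result is $\mathbb E[\pi\,\Xi]=0$, where

$$\Xi:=\chi(Z)(G-R)+k\chi'(Z).$$

Since $0\le\pi\le1$,

$$\mathbb E[\pi X]=\mathbb E[\pi(X+\Xi)]\le\mathbb E[(X+\Xi)_+]. \tag{15}$$

*Step 3: normal approximation for the outcomes.* Condition on $(\boldsymbol U,\mathcal R,\boldsymbol W)$, which fixes $G$ and $k$. Then $(Z,R)$ is a sum of $N$ independent centered vectors of norm at most $C/\sqrt N$. With $s_N:=N^{-1}\sum_iv_i(1-v_i)$, its conditional moments are

$$\operatorname{Var}[Z]=s_N/s,\qquad \operatorname{Cov}[Z,R]=k,\qquad \sigma_R^2:=\operatorname{Var}[R]\le Ck/M^2 .$$

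Put $\sigma^2:=(\sigma_R^2-k^2)_+$. Let $Z^*$ and $Z'$ be standard normal variables, independent of each other and of everything else. We claim that replacing $(Z,R)$ by $(Z^*,kZ^*+\sigma Z')$ changes $\mathbb E[(X+\Xi)_+]$ by $o(1)$.

Fix $c>0$ and consider the event $\{|G|\le c,\ |s_N-s|\le N^{-1/4}\}$. On this event the two conditional expectations differ by $o(1)$ uniformly. Indeed, any sequence of conditioning values has a subsequence along which $(G,k,\sigma_R)$ converges. Lindeberg's theorem applies along that subsequence. The integrand is continuous, and it is uniformly integrable because $(Z,R)$ has bounded exponential moments.

Off this event, both conditional expectations are at most $C(1+|G|)$. The complement has probability at most $C(c^{-2}+N^{-1/2})$, and $\mathbb E[G^2]\le C$. The Cauchy–Schwarz inequality proves the claim on letting $N\to\infty$ and then $c\to\infty$.

*Step 4: the normal calculation.* After the replacement, $X=e^{\mu Z^*-\mu^2/2}-\lambda$ and

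$$\Xi=\chi(Z^*)(G-\sigma Z')+k\big(\chi'(Z^*)-Z^*\chi(Z^*)\big).$$

Write

$$(X+\Xi)_+=X_++\Xi\,\mathbf 1\{X>0\}+\omega,$$

where $\omega=(\Xi_--|X|)_+$ if $X>0$ and $\omega=(\Xi_+-|X|)_+$ otherwise. The event $X>0$ is the event $Z^*>z$. Using $\mathbb E[G]=0$, we find

$$\mathbb E[X_+]=\beta_\infty-\lambda\alpha,\qquad \mathbb E[\Xi\,\mathbf 1\{X>0\}]=\mathbb E[k]\int_z^\infty(\chi\varphi)'=-\chi_0\varphi(z)\mathbb E[k].$$

It remains to bound $\mathbb E[\omega]$. We have

$$\Xi_\pm\le\Gamma_\pm:=\chi_0(G-\sigma Z')_\pm+Ck,$$

and $(\Gamma_+,\Gamma_-)$ is independent of $Z^*$. Moreover, $\omega=0$ unless $|Z^*-z|\le\delta$. Let $p_\delta$ be the supremum of the density of $X$ over the corresponding range, so that $p_\delta\to\varphi(z)/(\lambda\mu)$ as $\delta\to0$. Integrating first over $Z^*$ gives

$$\mathbb E[\omega]\le\frac{p_\delta}2\,\mathbb E[\Gamma_+^2+\Gamma_-^2]\le\frac{p_\delta}2\,\mathbb E\big[(\chi_0|G-\sigma Z'|+2Ck)^2\big].$$

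Both $\sigma^2$ and $k^2$ are at most $Ck/M^2$. Minkowski's inequality and Equation 14 therefore give

$$\mathbb E[\omega]\le\frac{p_\delta}2\Big(\chi_0\sqrt\gamma+\frac CM\Big)^2\mathbb E[k].$$

Combining these bounds with Equations 12 and 15, the power is at most

$$\beta_\infty-\Big[\chi_0\varphi(z)-\frac{p_\delta}2\Big(\chi_0\sqrt\gamma+\frac CM\Big)^2\Big]\frac{\Delta_M}s+o(1).$$

As $M\to\infty$ and then $\delta\to0$, the bracket tends to $\lambda\mu\varphi(z)/(2\gamma)=\mu\varphi(\mu-z)/(2\gamma)$. Choosing $\delta$ small and then $M$ large completes the proof. ∎
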